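# A short proof of a stability estimate for phase retrieval in continuous frames

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give an elementary proof of Zakharova's stability estimate for phase retrieval in $L_p\cap L_2$. It concerns continuous frames whose elements lie in $L_r$, where $2<r\le\infty$ and $p<2$ is at least the exponent conjugate to $r$. A short duality argument replaces the Riesz–Thorin theorem and the Hausdorff–Young inequality. The estimate as originally printed needs three corrections of normalization, each of which we show to be necessary. We prove the corrected estimate over the whole range of exponents, with no loss in the constants.**

***Index Terms*—Phase retrieval, continuous frame, duality**

## I. Introduction

In phase retrieval one tries to recover a function $f$ from the modulus of a linear transform $\hat f$. For frames in infinite dimensions this problem is never uniformly stable [1], [2], so a bound on $\|f-g\|_2$ has to involve more than $|\hat f|-|\hat g|$. For the Fourier transform, Steinerberger showed that two further quantities suffice: the distance from $f$ to $g$ in $L_p$ for some $p<2$, and the function

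$$J=\operatorname{Im}\big(\overline{\hat f}\,|\hat f|^{-1}\hat g\big),$$

which we take to be zero where $\hat f=0$. His proof gives the following inequality.

**Theorem 1.1** ([3, Section 3.2]): Let $1\le p<2$, $f,g\in L_p(\mathbb R^n)\cap L_2(\mathbb R^n)$ and $\varepsilon=\|f-g\|_p$. Then, for the unitary Fourier transform,

$$\|f-g\|_2^2\le 2\big\||\hat f|-|\hat g|\big\|_2^2+8\int_{|\hat f|\le10\varepsilon}|\hat f|^2\,d\xi+\varepsilon^2+\tfrac65\|J\|_2^2 .$$

The term $\varepsilon^2$ may be omitted if $p=1$.

Railo [4] obtained an estimate without $J$, whose $L_2$ form requires the supports of $\hat f$ and $\hat g$ to meet in a set of finite measure. Zakharova [5, Theorem 2.2] carried Theorem 1.1 over to continuous frames, and this extension is our subject.

The proof in [5] is the only one we know of. It extends the coefficient map to $L_p$, derives a weighted Hausdorff–Young inequality from the Riesz–Thorin theorem, and applies that inequality twice. It also relies on a planar lemma from [3], which is verified there by squaring and factoring.

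### A. Mathematical setup

Let $(X,\nu)$ and $(\Omega,\mu)$ be measure spaces. The theorem of [5] is stated for $X=\mathbb R$.

**Definition 1.1:** A family $\{\varphi_\omega\}_{\omega\in\Omega}\subset L_2(X,\nu)$ is a *continuous frame* with bounds $0<a\le b<\infty$ if, for each $f\in L_2(X,\nu)$, the function $\hat f(\omega)=(f,\varphi_\omega)$ is measurable and

$$a\|f\|_2^2\le\int_\Omega|\hat f|^2\,d\mu\le b\|f\|_2^2. \tag{1}$$

In particular, the operator $T:f\mapsto\hat f$ and its adjoint $T^*$ have norm at most $\sqrt b$.

Fix $2<r\le\infty$ and let $1/r+1/s=1$. We use Hölder's inequality and its converse in the following textbook forms [6, Proposition 6.10 and Theorem 6.14]. For $u\in L_2(X,\nu)$,

$$\|u\|_t\le\max(\|u\|_2,\|u\|_r)\qquad(2\le t\le r), \tag{2}$$

$$\|u\|_r=\sup\{|(\psi,u)|:\ \psi\in L_s\cap L_2,\ \|\psi\|_s\le1\}. \tag{3}$$

No assumption on $\nu$ is needed in (3), because a function in $L_2$ vanishes outside a $\sigma$-finite set.

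### B. Contributions

Suppose that $\|\varphi_\omega\|_r\le M(\omega)$, $s\le p<2$, $f,g\in L_p\cap L_2$ and $\varepsilon=\|f-g\|_p$. The inequality printed in [5] is

$$\|f-g\|_2^2\le2\big\||\hat f|-|\hat g|\big\|_2^2+h_f(\varepsilon)+b\varepsilon^2+2\|J\|_2^2,$$

where $h_f(\varepsilon)=\big(8\int_{|\hat f|\le10\varepsilon}|\hat f|^2\big)^{1/2}$, with $\varepsilon^2$ added if $p>1$. Read literally, this is false. The left side needs the factor $a$, the threshold needs the weight $M$, and the square root must be removed. All three changes agree with the computations in [5], and the Appendix shows that none can be omitted. The corrected statement is

$$a\|f-g\|_2^2\le2\big\||\hat f|-|\hat g|\big\|_2^2+8\int_{|\hat f|\le10M\varepsilon}|\hat f|^2\,d\mu+b\varepsilon^2+2\|J\|_2^2, \tag{4}$$

where we have also dropped the additional $\varepsilon^2$, which is not needed.

We prove (4) in a stronger form, with any $K\ge1$ in place of $10$ and with the coefficient $1+2/K^2$ in front of $\|J\|_2^2$. The division into three regions and the bound for small coefficients come from [3] and [5]. The two remaining steps are simplified.

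- The large values of $\hat f-\hat g$ are controlled by pairing $f-g$ with a single test function. This removes operator interpolation, the Hausdorff–Young inequality, the change of measure and the extension of $T$ to $L_p$. The $L_r$-valued measurability hypothesis of [5] is not used either. Building a test function from the large coefficients is a classical device, familiar from the Halász–Montgomery method [7].
- The planar lemma [3, Lemma 1] is replaced by a variant with a two-line proof. The variant makes use of the factor $2$ that the first term on the right of (4) already carries.

The Hausdorff–Young inequality of [5] is a separate result, which we neither use nor reprove.

## II. Stability

Throughout this section, $\{\varphi_\omega\}$ is a continuous frame with bounds $a,b$, and $M$ is a finite nonnegative measurable function with $\|\varphi_\omega\|_r\le M(\omega)$ almost everywhere. By Hölder's inequality,

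$$|\hat\psi|\le M\|\psi\|_s\quad\text{a.e., for every }\psi\in L_s\cap L_2. \tag{5}$$

The following lemma is essentially the bound on the "second term" in [5]. Our contribution is its proof.

**Lemma 2.1:** Let $s\le p<2$, $v\in L_p\cap L_2$ and $E=\{|\hat v|>M\|v\|_p\}$. Then

$$\int_E|\hat v|^2\,d\mu\le b\|v\|_p^2.$$

*Proof.* By homogeneity we may assume $\|v\|_p=1$. Denote the integral by $I$, which is finite by (1), and suppose that $I>b$. The function $u=T^*(\mathbf 1_E\hat v)$ satisfies

$$(\psi,u)=\int_E\hat\psi\,\overline{\hat v}\,d\mu\qquad(\psi\in L_2).$$

The bound on $T^*$ controls $u$ in $L_2$, while (3) and (5) control it in $L_r$:

$$\|u\|_2\le\sqrt{bI}<I,\qquad \|u\|_r\le\int_EM|\hat v|\,d\mu<I.$$

The last inequality is strict because $M<|\hat v|$ on $E$ and $0<I<\infty$. The exponent $p'$ conjugate to $p$ lies in $[2,r]$, so Hölder's inequality and (2) give

$$I=(v,u)\le\|u\|_{p'}\le\max(\|u\|_2,\|u\|_r)<I,$$

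a contradiction. ∎

**Theorem 2.1:** Under the assumptions of this section, let $s\le p<2$, $f,g\in L_p(X,\nu)\cap L_2(X,\nu)$ and $\varepsilon=\|f-g\|_p$. Then, for every $K\ge1$,

$$a\|f-g\|_2^2\le2\big\||\hat f|-|\hat g|\big\|_2^2+8\int_{|\hat f|\le KM\varepsilon}|\hat f|^2\,d\mu+b\varepsilon^2+\Big(1+\frac2{K^2}\Big)\|J\|_2^2. \tag{6}$$

In particular, the choice $K=10$ gives (4).

*Proof.* Put $E=\{|\hat f-\hat g|>M\varepsilon\}$ and $S=\{|\hat f|\le KM\varepsilon\}$. We claim that, at every $\omega\in\Omega$,

$$|\hat f-\hat g|^2\le2\big(|\hat f|-|\hat g|\big)^2+8|\hat f|^2\mathbf 1_S+|\hat f-\hat g|^2\mathbf 1_E+\Big(1+\frac2{K^2}\Big)J^2. \tag{7}$$

*First case: $\omega\in E$.* The left side appears on the right.

*Second case: $\omega\in S$.* By the triangle inequality,

$$|\hat f-\hat g|^2\le\big((|\hat g|-|\hat f|)+2|\hat f|\big)^2\le2\big(|\hat f|-|\hat g|\big)^2+8|\hat f|^2.$$

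*Third case: $\omega\notin E\cup S$.* Here $K|\hat f-\hat g|<|\hat f|$, so $w=\hat g/\hat f=x+iy$ satisfies $|1-w|<1/K\le1$. Hence $x>0$ and $|y|=|\operatorname{Im}((1-\overline w)w)|\le|w|/K$. It follows that

$$0\le|w|-x=\frac{y^2}{|w|+x}\le\frac{|y|}K,$$

and therefore

$$|1-w|^2=(1-x)^2+y^2\le2(1-|w|)^2+2(|w|-x)^2+y^2\le2(1-|w|)^2+\Big(1+\frac2{K^2}\Big)y^2.$$

Multiplying by $|\hat f|^2$ gives (7), since $J=|\hat f|\,y$.

Now integrate (7) over $\Omega$. The left side is at least $a\|f-g\|_2^2$ by (1). The term supported on $E$ contributes at most $b\varepsilon^2$, by Lemma 2.1 with $v=f-g$. ∎

**Remark 2.1:** If $p=s$, then $E$ is a null set by (5), and $b\varepsilon^2$ may be omitted from (6). Moreover, the proof uses only the linearity of $T$ together with (1) and (5). It therefore applies to the Fourier transform with $a=b=M=s=1$, and yields Theorem 1.1 with $51/50$ in place of $6/5$.

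**Remark 2.2:** The statement in [5] has the factor $10$ in its threshold, but the proof there splits at $|\hat f|=M\varepsilon$, which corresponds to $K=1$. For that threshold, (6) gives the coefficient $3$ in front of $\|J\|_2^2$, and the Appendix shows that the coefficient $2$ fails. By (6), the coefficient $2$ is valid for every $K\ge\sqrt2$.

## Appendix

The examples below justify the corrections to the statement. They play no part in the proof.

The functions

$$e_{j,k}(x)=100\,e^{2\pi i\,10^4kx}\,\mathbf 1_{[j,j+1)}(10^4x),\qquad (j,k)\in\mathbb Z^2,$$

form an orthonormal basis of $L_2(\mathbb R)$. For $c>0$, the family $\varphi_{j,k}=c\,e_{j,k}$ with counting measure is a frame with $a=b=c^2$. Take $r=\infty$, $s=p=1$ and $M=100c$. All measurability conditions hold because $\Omega$ is countable.

Let $f=e_{0,0}$ and $g=\lambda f$. The only nonzero coefficient of $f$ equals $c$, and

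$$\|f-g\|_2=|1-\lambda|,\qquad \varepsilon=\frac{|1-\lambda|}{100},\qquad \big\||\hat f|-|\hat g|\big\|_2=c\,\big|1-|\lambda|\big|,\qquad \|J\|_2=c\,|\operatorname{Im}\lambda|.$$

*The weight is needed.* Take $c=1$ and $\lambda=-1$. With the threshold $10\varepsilon=0.2$ in place of $10M\varepsilon$, the integral in (4) vanishes, and (4) would read $4\le0.0004$. The same example refutes the inequality exactly as printed in [5].

*The square root must be removed.* For the same $c$ and $\lambda$, a square root over the integral term would turn (4) into $4\le\sqrt8+0.0004$.

*The factor $a$ is needed.* Take $c=1/2$ and $\lambda=-1$. Without this factor, (4) would read $4\le2+0.0001$.

*The coefficient $2$ fails for $K=1$.* Take $c=1$ and $\lambda=(7+24i)/50$, so that $|\lambda|=1/2$ and $|1-\lambda|^2=0.97$. Then $M\varepsilon<1$, and the integral in (6) vanishes. With $2$ in front of $\|J\|_2^2$, inequality (6) would read

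$$0.97\le0.5+0.000097+0.4608=0.960897.$$
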